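# Ordinal Regression under Unknown Label Noise: Which Links Identify the Noise Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss correction makes ordinal regression robust to label noise, provided the noise matrix is known. The usual estimators of this matrix need anchor points, and the middle classes of a threshold model have none. We show that the ordinal structure can replace them, and we determine for which links it does. Consider a threshold model with at least five classes, a known real-analytic link and an arbitrary unknown score function. For almost all thresholds, one noisy label per example identifies the entire noise matrix, however narrow the interval over which the score varies. The only exceptions are the Aranda-Ordaz links and their mirror images, under which no positive noise matrix is identified. In particular, the logistic link is the only symmetric link that fails. For that link, we show that inversely decaying noise is still identified. Finally, we show that joint training of the score, the thresholds and the noise matrix recovers the noise rates and the clean Bayes risk at the rate $\sqrt{D\log n/n}$, where $D$ is the pseudo-dimension of the score class.

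## 1 Introduction

In ordinal regression, the labels to be predicted are ordered categories, such as product ratings or grades of a disease. The standard model combines a real-valued score, a list of ordered thresholds and a link function [16]. In deep ordinal regression, the score is computed by a neural network [5].

Ordinal labels usually come from human judgment and are often wrong. In [8], Garg and Manwani adapt the unbiased losses of [17] to this setting. Their guarantees assume a known noise matrix. To estimate it, they use the multiclass method of [19], which needs an *anchor point* for each class, that is, an input belonging to that class with probability one. They observe that ordinal data often violate this requirement, and they leave open the design of an estimator suited to ordinal regression. Behind this lies a more basic question: do noisy ordinal labels determine the noise matrix at all?

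Several conditions for identifiability are known in classification. In [14], anchor points are weakened to sufficiently scattered posteriors, whose convex hull must reach every facet of the simplex. This fails in every threshold model with a bounded score and a positive link density. In [15], the authors use three conditionally independent noisy labels, or conditionally independent features. In [21], a parametric density-ratio model is assumed. In econometrics, misclassified binary and ordered responses have been treated with a linear score [12, 7] or with auxiliary measurements [18]. A noise matrix can also be trained as an extra layer of a network [20], but a flexible softmax network can absorb that layer. None of these results covers a single noisy ordinal label with an unrestricted score of limited range.

Our starting point is that the clean posteriors of a threshold model lie on a curve, whatever the score is. Label noise moves this curve by an affine map. The noise is therefore identified if a short arc of the moved curve determines the map.

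### Contributions

1. We classify all real-analytic links, for five or more classes. Outside one explicit family, the noise matrix is globally identified for almost all thresholds. Inside that family, no positive noise matrix is identified (Theorem 1).
2. For the probit link, we prove identifiability for all thresholds and three or more classes (Theorem 2).
3. For the logistic link used in [8], we show that the two extreme rows determine the noise matrix. We also show that the noise model of [8] is identified without any anchor points (Theorem 3).
4. We give an estimator of the noise rates for ordinal regression, and a generalization bound on clean data that does not assume known noise rates (Theorem 4).

## 2 Ordinal Regression

Let $(\mathbf x,y)$ be a random example with $y\in\{1,\dots,K\}$, and put $m=K-1$. The input space and the law of $\mathbf x$ are arbitrary. A threshold model has a measurable score $g$ and thresholds $b_1>\dots>b_m$, with

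$$P(y>j\mid \mathbf x)=F(g(\mathbf x)+b_j),\qquad j=1,\dots,m. \tag{1}$$

The mean absolute error $R_{MAE}$ is minimized by the rule $1+\sum_j\mathbb I\{F(g(\mathbf x)+b_j)>1/2\}$. We write $R^*_{MAE}$ for its risk.

We call the score **rich** if the law of $g(\mathbf x)$ has uncountable support. For example, it is enough that the support contains an interval, however short.

### 2.1 Link Functions for Ordinal Regression

A **link** is a real-analytic distribution function $F$ on $\mathbb R$ whose density $f=F'$ is positive. We call it **exceptional** if $F(t)$ or $1-F(-t)$ equals

$$(1+ae^{-\lambda t})^{-\theta}\qquad\text{or}\qquad \exp(-ae^{-\lambda t}),\qquad a,\lambda,\theta>0.$$

Up to location, scale and reflection, this is the asymmetric family of Aranda-Ordaz [1]. It contains the logistic, log-log and complementary log-log links. Comparing the two tails shows that its only symmetric members are logistic. Thus the probit, Cauchy and Student links are not exceptional.

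## 3 Label Noise Setting in Ordinal Regression

We observe $(\mathbf x,\tilde y)$, where $P(\tilde y=j\mid y=i,\mathbf x)=N_{ij}$. We write $N_i$ for the $i$th row of $N$.

### 3.1 Label Noise Models

- **Admissible noise.** The matrix $N$ is row-stochastic and invertible, and $N_{11}>N_{K1}$. The last condition only fixes the direction of the scale.
- **Inversely decaying noise** [8]. Here $N_{ij}=\rho_i/|i-j|$ for $i\ne j$, with unknown $\rho_1,\dots,\rho_K\ge0$. We require $N_{ii}>1/2$, which makes $N$ admissible.

The link is fixed and known. A *model* is a triple $(g,\mathbf b,N)$ with $N$ admissible. Two models are *equivalent* if they give the same law of $(\mathbf x,\tilde y)$. A model is **identified** if every equivalent model $(\bar g,\bar{\mathbf b},\bar N)$ has $\bar N=N$. We allow the competing score $\bar g$ to take the values $\pm\infty$.

### 3.2 Properties of the Noisy Posterior

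The row vector of noisy class probabilities is

$$q(\mathbf x)=N_1+\sum_{j=1}^m F(g(\mathbf x)+b_j)\,(N_{j+1}-N_j). \tag{2}$$

The vectors $N_{j+1}-N_j$ form a basis of the vectors with coordinate sum zero. Hence two models are equivalent exactly when, almost surely,

$$F(\bar g+\bar b_i)=c_i+\sum_j A_{ij}F(g+b_j),\qquad i=1,\dots,m, \tag{3}$$

where $(c,A)$ is the affine change of coordinates determined by $N$ and $\bar N$. The matrix $A$ is invertible, and $(c,A)=(0,I)$ exactly when $\bar N=N$. So in an identified model, the score and the thresholds are also determined, up to a common shift.

## 4 Robust Ordinal Regression with Unknown Noise Rates

### 4.1 Identifiability of the Noise Matrix

The following theorem is our main result.

**Theorem 1.** *Let $F$ be a link and let $K\ge5$.*

*(a) If $F$ is not exceptional, there is a shift-invariant Lebesgue-null set $Z\subset\mathbb R^m$, depending only on $F$ and $K$, such that every model with a rich score and $\mathbf b\notin Z$ is identified.*

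*(b) If $F$ is exceptional, no model whose noise matrix has positive entries is identified.*

The proof is in Appendix A. In part (a), only the true thresholds need to be generic. The noise matrix and the competing model are unrestricted.

### 4.2 The Probit and Logistic Links

For the two most common links, we can treat all thresholds and fewer classes.

**Theorem 2.** *For the probit link and $K\ge3$, every model with a rich score is identified.*

**Theorem 3.** *Let $F(t)=1/(1+e^{-t})$ and $K\geq 3$, and suppose that the support of $g(\mathbf x)$ has at least $K+2$ points. An equivalent model has $\bar N=N$ in each of the following cases.*

*(a) $\bar N_1=N_1$ and $\bar N_K=N_K$.*

*(b) $K\ge4$, and both $N$ and $\bar N$ are inversely decaying.*

The proofs are in Appendices B and C. Thus the logistic network of [8] cannot learn an arbitrary noise matrix, but it can learn the noise model proposed there.

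### 4.3 Estimating Noise Rates

Normalize $b_1=0$. Choose the following sets, each containing the true parameter:

- a class $\mathcal G$ of scores bounded by $M$, with pseudo-dimension $D\ge1$;
- a compact set $\mathcal B$ of strictly decreasing threshold vectors with first entry $0$;
- a compact set $\mathcal N$ of admissible matrices.

Given $n\ge2$ independent noisy examples, let

$$(\hat g,\hat{\mathbf b},\hat N)\in\arg\min_{\mathcal G\times\mathcal B\times\mathcal N}\ \sum_{r=1}^n\|\mathbf e_{\tilde y_r}-\bar q(\mathbf x_r)\|^2. \tag{4}$$

Here $\mathbf e_j$ is the $j$th unit vector and $\bar q$ is the posterior (2) of the candidate. We make the usual assumption that a measurable minimizer exists. The prediction is $\hat y(\mathbf x)=1+\sum_j\mathbb I\{F(\hat g(\mathbf x)+\hat b_j)>1/2\}$, which is rank consistent by construction.

### 4.4 Generalization Bounds

**Theorem 4.** *Suppose the true model has a rich score and is covered by Theorem 1(a), Theorem 2 or Theorem 3(b). In the last case, let $\mathcal N$ consist of inversely decaying matrices. There is a constant $C$ for which the following hold.*

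*(a) For every measurable $\bar g$ and all $\bar{\mathbf b}\in\mathcal B$ and $\bar N\in\mathcal N$,*

$$\|\bar N-N\|+\|\bar{\mathbf b}-\mathbf b\|+\sum_j\|F(\bar g+\bar b_j)-F(g+b_j)\|_{L^2}\le C\,\|\bar q-q\|_{L^2}.$$

*(b) With probability at least $1-\delta$,*

$$\|\hat N-N\|+R_{MAE}(\hat y)-R^*_{MAE}\le C\sqrt{\frac{D\log n+\log(1/\delta)}{n}}.$$

*The constant depends only on $F,K,M,\mathbf b,N,\mathcal B,\mathcal N$ and the one-dimensional law of $g(\mathbf x)$.*

The proof is in Appendix D. The risks in (b) are measured on clean labels. For ReLU networks with $W$ weights and $L$ layers, $D=O(WL\log W)$ [2].

### 4.5 Discussion

Up to a logarithm, the rate in Theorem 4 has the same order in $D$ and $n$ as the surrogate risk bound obtained in [8] with known noise rates. Unlike that bound, ours needs the model (1), including its link, to be correct. Our constant is not explicit, and it may be large when the score varies little or $K$ is large. We make no claim about the cost of solving (4).

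## 5 Conclusions and Future Work

We have determined which analytic links allow the noise matrix of an ordinal problem to be recovered from single noisy labels. For those links, and for the logistic link with inversely decaying noise, joint training removes the need for anchor points. The classification remains open for $K=3$ and $K=4$. We also do not know whether the null set in Theorem 1 can be removed, or what can be identified when the link itself is unknown.

## A Proof of Theorem 1

Throughout the appendices, we write

$$F_j=F(t+b_j),\qquad f_j=f(t+b_j),\qquad V=\operatorname{span}\{1,F_1,\dots,F_m\}.$$

Put $e_\lambda(t)=e^{\lambda t}$ for real $\lambda\ne0$, and $e_0(t)=t$. An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. The sets of thresholds to which we apply Fubini's theorem are defined by countably many rank conditions, so they are Borel.

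### A.1 Exceptional links

By reflection, it suffices to treat the two displayed forms of $F$. Put $z=ae^{-\lambda g}$ and $\gamma_j=e^{\lambda b_j}$. Then $F(g+b_j)$ is $(\gamma_j/(z+\gamma_j))^\theta$ or $e^{-z/\gamma_j}$.

For small $\epsilon>0$, replace $z$ by $z+\epsilon$. In the first case, also replace each $\gamma_j$ by $\gamma_j-\epsilon$. This multiplies $F(g+b_j)$ by a constant $a_j<1$ that tends to $1$ as $\epsilon\to0$. Define

$$\bar N_1=N_1,\qquad \bar N_{j+1}-\bar N_j=(N_{j+1}-N_j)/a_j.$$

For small $\epsilon$, the matrix $\bar N$ is admissible and differs from $N$, while (2) is unchanged. This proves part (b).

### A.2 Reduction to a functional equation

**Lemma 1.** *For distinct $s_1,\dots,s_n$, the functions $1$, $F(\cdot+s_j)$ and $f(\cdot+s_j)$ are linearly independent on every interval.*

*Proof.* A linear relation extends to $\mathbb R$ by analyticity. Differentiating it and taking Fourier transforms gives $\hat f(\omega)\sum_j(\alpha_j+i\omega\beta_j)e^{i\omega s_j}=0$. Since $\hat f\neq0$ near $0$, all the coefficients vanish. ∎

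Suppose that (3) holds with a rich score, and put $u_i(t)=c_i+\sum_jA_{ij}F_j$. The map $u$ is injective. It sends the support of $g(\mathbf x)$ into the compact curve $\{(F(\tau+\bar b_i))_i:\tau\in[-\infty,\infty]\}$. Choose an accumulation point of the support that is not sent to an endpoint of this curve. Near that point, $\varphi=F^{-1}(u_1)-\bar b_1$ is analytic. The identity theorem gives

$$F(\varphi(t)+\bar b_i)=c_i+\sum_jA_{ij}F(t+b_j),\qquad i=1,\dots,m, \tag{5}$$

on an interval. Since $A$ is invertible, $\varphi'$ does not vanish.

**Lemma 2.** *If $\varphi$ is affine, then $\bar N=N$.*

*Proof.* Let $a\neq0$ be the slope of $\varphi$. Equation (5) now holds on $\mathbb R$. Its derivative shows that $\sum_jA_{ij}f(t+b_j-\bar b_i/a)$ does not depend on $i$. By Lemma 1, the sets $S_i=\{b_j:A_{ij}\ne0\}$ are $m$ distinct translates of one set. Their minima are distinct, so one of the minima is $b_1$. That set is a singleton, and hence all of them are.

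Thus $u_i=c_i+A_{i\pi(i)}F_{\pi(i)}$ for a permutation $\pi$. Let $t\to\pm\infty$, and use that both $(u_i)$ and $(F_j)$ are decreasing in the index. We get $u_i=F_i$ if $a>0$, and $u_i=1-F_{m+1-i}$ if $a<0$. In the second case, $\bar N$ is $N$ with its rows reversed, so the two matrices cannot both be admissible. ∎

It remains to prove the following statement. The set of thresholds that it excludes is clearly shift-invariant.

**Proposition.** *If $F$ is not exceptional and $m\ge4$, then for almost every $\mathbf b$, every solution of (5) with $A$ invertible has affine $\varphi$.*

### A.3 Differential equations that force an exceptional link

**Lemma 3.** *If $(\delta+e_\lambda)f=\alpha+\gamma F$ for real constants $\delta,\alpha,\gamma$, then $F$ is exceptional.*

*Proof.* Put $P=\delta+e_\lambda$. No function $\alpha/P$ is a positive integrable density on $\mathbb R$, so $\gamma\ne0$. The bounded nonconstant function $H=F+\alpha/\gamma$ satisfies $PH'=\gamma H$.

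If $P(t_0)=0$, differentiating at $t_0$ gives $\gamma=P'(t_0)$. Then $H$ is a multiple of $t-t_0$ or of $1-e^{-\lambda(t-t_0)}$, and both are unbounded. Hence $P$ has no zero, which means $\lambda\ne0$ and $\delta\ge0$.

After a reflection, $\lambda>0$. Then $H$ is a multiple of $(1+\delta e^{-\lambda t})^{-\gamma/(\lambda\delta)}$, or of $\exp(-\gamma e^{-\lambda t}/\lambda)$ if $\delta=0$. The limits of $F$ at $\pm\infty$ force $\gamma>0$, $\alpha=0$ and the multiple to be $1$. ∎

**Lemma 4.** *Suppose that some solution of (5) satisfies*

$$e^{-\lambda\varphi(t)}=k\,(e^{-\lambda t}-z_0),\qquad \lambda,k,z_0\in\mathbb R\setminus\{0\}. \tag{6}$$

*Suppose also that $Pf=\gamma F+Q$, where $P\in\operatorname{span}\{1,e_\lambda\}$, $(P,\gamma)\ne(0,0)$ and $Q$ is an exponential polynomial. Then $F$ is exceptional.*

*Proof.* Write $z=e^{-\lambda t}$ and $F(t)=H(z)$. For positive constants $a_j$ and $\bar a_i$, equation (5) becomes

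$$H(\bar a_ik(z-z_0))=c_i+\sum_jA_{ij}H(a_jz).$$

It holds on the whole interval where $z>0$ and $k(z-z_0)>0$. If $z_0>0$, then $z_0$ is an endpoint of this interval, and the right sides are analytic there. If $z_0<0$, then $0$ is an endpoint, the left sides are analytic there, and we can invert $A$. In both cases $H$ extends analytically to $0$.

We have $Pf=(\alpha z+\beta)H'(z)$ for some constants $\alpha,\beta$. So $Q$ is analytic in $z$ at $0$. It is annihilated by a nonzero polynomial in $z\,d/dz$, and is therefore a polynomial in $z$.

Since $H$ is bounded and monotone, $zH'(z)\to0$ along some sequence $z\to\infty$. Along this sequence $Q$ is bounded, so $Q$ is constant. By Lemma 1, $P$ is not constant, and Lemma 3 applies. ∎

### A.4 There is no infinitesimal ambiguity

For the rest of Appendix A, $F$ is not exceptional. Define the three-dimensional spaces

$$W_s=\operatorname{span}\Big\{1,\ \frac1{f(\cdot+s)},\ \frac{F(\cdot+s)}{f(\cdot+s)}\Big\}.$$

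**Lemma 5.** *For almost every $(s_1,s_2,s_3)$, the space $W_{s_1}\cap W_{s_2}\cap W_{s_3}$ contains only constants.*

*Proof.* We first show that a nonconstant $\xi$ lies in $W_s$ for only countably many $s$. Otherwise uncountably many translates of $\xi$ lie in $W_0$. The corresponding Wronskian is analytic in the shift, so all translates lie in $W_0$. Together with $1$, they span a subspace $E\subset W_0$ that is closed under differentiation.

If differentiation has a real eigenvalue $\lambda$ on $E/\mathbb R$, then $e_\lambda\in W_0$, contrary to Lemma 3. Otherwise $W_0=\operatorname{span}\{1,e^{at}\cos\omega t,e^{at}\sin\omega t\}$ with $\omega\ne0$. Every positive function in this space is bounded. But $1/f$ is unbounded, since $f$ is integrable. This proves the claim.

Now fix $s_1$. For all but countably many $s_2$, the space $W_{s_1}\cap W_{s_2}$ has dimension at most one modulo constants. For each such $s_2$, the claim excludes only countably many $s_3$. ∎

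**Lemma 6.** *Let $m\ge3$. For almost every $\mathbf b$, the following holds. If a function $\xi$ and constants $\delta_l,c_l,B_{lj}$ satisfy*

$$(\xi+\delta_l)f_l=c_l+\sum_jB_{lj}F_j,\qquad l=1,\dots,m, \tag{7}$$

*on an interval, then $\xi$ is constant.*

*Proof.* By Lemma 5, it suffices to show that $B$ must be diagonal for almost every $\mathbf b$. Fix distinct indices $i,j,k$ and all the thresholds except $b_j$. We show that only countably many $b_j$ admit a solution with $B_{ij}\neq0$.

The function $r=f_k/f_i$ is nonconstant. Let $R$ be the real algebra generated by $1/r'$ and by $F_l,f_l,f_l',1/f_l$ for $l\ne j$. It is a finitely generated domain that does not depend on $b_j$. In characteristic zero, the generic fibre of $\operatorname{Spec}R\to\operatorname{Spec}\mathbb R[r]$ is geometrically reduced. By [9, Theorem 9.7.7], the ring $R/(r-\rho)$ therefore has no nonzero nilpotents for all real $\rho$ outside a finite set $\Sigma$.

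Scale a solution so that $B_{ij}=1$, and put $\rho=B_{kj}$ and $w=r-\rho$. Equations $i$ and $k$ give

$$\xi=F_j/f_i+a_1=\rho F_j/f_k+a_2,$$

where $a_1,a_2$ are polynomials in $F_l$ and $1/f_l$, $l\ne j$. Hence $F_j=P/w$ with $P=f_k(a_2-a_1)$, and $P,P'\in R$. Substituting in equation $j$ and multiplying by $w^3$ gives

$$\big(P/f_i+w(a_1+\delta_j)\big)\,(P'w-Pr')\in w^2R.$$

Since $f_i$ and $r'$ are units, $P^2\in wR$. If $\rho\notin\Sigma$, it follows that $P\in wR$, so $F_j\in R$.

In all cases, $F_j$ lies in the fixed algebra $R[(r-\rho)^{-1}:\rho\in\Sigma]$. This algebra has countable dimension over $\mathbb R$. By Lemma 1, it contains only countably many translates of $F$. ∎

Note that if $\xi$ is constant in (7), then Lemma 1 gives $c=0$, $B=0$ and $\delta_l=-\xi$ for all $l$.

### A.5 An analytic family of solutions

Suppose that the Proposition fails. Fix a compact interval $J$ with rational endpoints. Consider the open set of $(\mathbf b,\bar{\mathbf b},c,A)$ for which $A$ is invertible, $u(J)\subset(0,1)^m$, and $\varphi=F^{-1}(u_1)-\bar b_1$ is not affine on $J$. In this set, the solutions of (5) are the zeros of the analytic function

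$$\int_J\sum_i\big(F(\varphi+\bar b_i)-u_i\big)^2dt.$$

Such a zero set is a countable union of analytic manifolds [3]. For some $J$, the projection of one of these manifolds to $\mathbf b$ is not null. By Sard's theorem, this projection is a submersion at some point. So there are solutions $(\bar{\mathbf b},c,A,\varphi)$, with $\varphi$ not affine, that depend analytically on $\mathbf b$ in an open box $U$. We shrink $U$ and the $t$-interval whenever needed.

Equation (5) is preserved by the shift

$$(\mathbf b,\bar{\mathbf b},\varphi)\mapsto(\mathbf b+\sigma\mathbf 1,\ \bar{\mathbf b}+\sigma\mathbf 1,\ \varphi(\cdot+\sigma)-\sigma).$$

Restrict the family to a slice on which $b_1$ is constant, and extend it again by these shifts. Then the Jacobian $\partial\bar{\mathbf b}/\partial\mathbf b$ fixes $\mathbf 1$.

If this Jacobian annihilates a vector $\delta$, differentiating (5) in the direction $\delta$ gives a relation (7) with $\xi=-\partial_\delta\varphi/\varphi'$. For almost every $\mathbf b$, Lemma 6 makes $\delta$ a multiple of $\mathbf 1$, and hence zero. We may therefore assume that $\mathbf b\mapsto\bar{\mathbf b}$ is a diffeomorphism. The two sides of (5) now play symmetric roles, and we may discard null sets of $\bar{\mathbf b}$ as well as of $\mathbf b$.

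Let $C=A^{-1}$ and $\Delta=\partial\mathbf b/\partial\bar{\mathbf b}$, and let $t=\psi(\tau,\bar{\mathbf b})$ be the inverse of $\tau=\varphi(t)$. Define, as functions of $(t,\mathbf b)$,

$$\xi_i=\frac{\partial\psi}{\partial\bar b_i},\qquad Y=\frac1{\varphi'},\qquad \bar f_i=f(\varphi+\bar b_i)=Y\sum_jA_{ij}f_j.$$

Multiply (5) by $C$ and differentiate in $\bar b_i$ with $\tau$ fixed. This gives

$$(\xi_i+\Delta_{li})f_l-C_{li}\bar f_i\in V\qquad\text{for all } i,l, \tag{8}$$

with coefficients in $V$ that are analytic in $\mathbf b$. The shift rule gives $\sum_i\xi_i=Y-1$. Since $\varphi$ is not affine, $Y$ is not constant in $t$.

We obtain a contradiction in each of two cases.

### A.6 Case 1: $f$ has no meromorphic extension to $\mathbb C$

Let $L_j$ be the field generated over $\mathbb R$ by the functions $F_l$, $l\neq j$, and all their derivatives.

**Lemma 7.** *For almost every $\mathbf b$ and every $j$, we have $f_j\notin L_j$, and hence $F_j\notin L_j$.*

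*Proof.* Fix the other thresholds, and suppose that $f(\cdot+s)\in L_j$ for uncountably many $s$. Then there are linearly independent analytic functions $h_1,\dots,h_n$ on $\mathbb R$ such that the $2n$ functions $h_r(t)$ and $h_r(t)f(t+s)$ are dependent for uncountably many $s$. Form the matrix of their Taylor coefficients at $t=0$. Its minors of order $2n$ are polynomials in the derivatives of $f$ at $s$, so they vanish identically.

Choose $\epsilon>0$ such that $f$ and all $h_r$ are holomorphic for $|t|<\epsilon$. Suppose that $f$ extends meromorphically to $|s|<R$, where $R\ge\epsilon$. The rows of the matrix are then dependent over the field of meromorphic functions on this disc. Hence

$$Q(t,s)f(t+s)=P(t,s),$$

where $P$ and $Q$ are combinations of the $h_r(t)$ with coefficients in that field. Independence of the $h_r$ gives $Q\not\equiv0$. The identity holds on the convex domain where $|t|<\epsilon$, $|s|<R$ and $|t+s|<R$.

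For each $|t_0|<\epsilon$ outside a discrete set, the quotient $P(t_0,\cdot)/Q(t_0,\cdot)$ extends $f$ to the disc of radius $R$ about $t_0$. These discs all contain $0$, so the extensions agree. They cover the disc of radius $R+\epsilon$. By induction, $f$ is meromorphic on $\mathbb C$, a contradiction. ∎

Fix an $i$ for which $\xi=\xi_i$ is not constant in $t$. At least one such $i$ exists. Dropping the index $i$, write (8) as

$$(\xi+\Delta_l)f_l=C_l\bar f+d_l+\sum_jB_{lj}F_j.$$

After shrinking $U$, we may assume that $\xi$ is nonconstant for every $\mathbf b$, and that the set of $l$ with $C_l\ne0$ does not depend on $\mathbf b$. Identities proved below for almost every $\mathbf b$ hold on $U$ by continuity.

**Step 1: at least two $C_l$ are nonzero.** Otherwise, since $m\geq4$, three rows have $C_l=0$. Let $l$ be one of them and let $j\ne l$. Choose another of them, $k\notin\{l,j\}$. Eliminating $\xi$ gives

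$$(B_{lj}/f_l-B_{kj}/f_k)F_j\in L_j.$$

By Lemmas 7 and 1, $B_{lj}=0$. So $\xi\in W_{b_l}$ for three values of $l$, contrary to Lemma 5.

**Step 2: the system decouples.** Fix $j$. The vector $(C_l)_{l\ne j}$ is nonzero, and we claim that $(B_{lj})_{l\ne j}$ is a multiple of it.

Since $m-1\ge3$, some nonzero vector is orthogonal to both. Combining the rows $l\ne j$ with these weights gives $\xi\in L_j$. If the claim failed, we could also combine the rows with weights orthogonal to $(C_l)$ but not to $(B_{lj})$. That would give $F_j\in L_j$, contrary to Lemma 7.

Thus $B_{lj}=\kappa_jC_l$ for $l\ne j$, with $\kappa_j$ analytic in $\mathbf b$. Put $h=\bar f+\sum_j\kappa_jF_j$ and $\beta_l=B_{ll}-\kappa_lC_l$. Then

$$(\xi+\Delta_l)f_l=\beta_lF_l+d_l+C_lh. \tag{9}$$

For any $j$, choose two rows $l,k\ne j$ with $C_l\ne0$, and solve them for $\xi$ and $h$. The determinant $C_lf_k-C_kf_l$ is nonzero by Lemma 1. The resulting formulas are rational in $F_l,f_l,F_k,f_k$, with coefficients analytic in $\mathbf b$. So $\xi$, $h$ and their partial derivatives in $(t,\mathbf b)$ lie in every $L_j$. By (9) and Lemma 7, $\beta_l\ne0$ almost everywhere, and we may assume this on all of $U$.

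**Step 3: a differential equation for $F$.** Put $P_l=(\xi+\Delta_l)/\beta_l$ and $Q_l=(d_l+C_lh)/\beta_l$, so that $P_lf_l=F_l+Q_l$. Let $\partial$ be any directional derivative in $(t,\mathbf b)$ that annihilates $t+b_l$. Then

$$(\partial P_l)f_l=\partial Q_l.$$

Both $\partial P_l$ and $\partial Q_l$ lie in $L_l$, so both vanish by Lemma 7. Hence $P_l$ and $Q_l$ are functions of $t+b_l$ alone.

Take $l\ne k$ with $C_lC_k\ne0$. Then $P_l$ is an invertible affine function of $P_k$, with coefficients depending only on $\mathbf b$. Differentiating this relation in $b_l$ gives $P_l'\in\operatorname{span}\{1,P_k\}=\operatorname{span}\{1,P_l\}$. In the same way, $Q_l'\in\operatorname{span}\{1,Q_l\}$. By analytic continuation,

$$Pf=F+Q\quad\text{on }\mathbb R, \tag{10}$$

where $Q$ is an exponential polynomial and $P$ is a nonconstant element of $\operatorname{span}\{1,e_\lambda\}$ for some real $\lambda$. Also $\xi\in\operatorname{span}\{1,e_\lambda\}$.

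**Step 4: conclusion.** Subtracting two different equations (10) with entire $P,Q$ would make $f$ meromorphic on $\mathbb C$. So $\lambda$ is determined by $F$. Every $\xi_i$, and hence $Y$, therefore lies in $\operatorname{span}\{1,e_\lambda\}$. The same argument applies to the inverse family. We obtain

$$1/\varphi'=\alpha+\beta e_\lambda(t),\qquad \varphi'=\bar\alpha+\bar\beta e_\lambda(\varphi),\qquad\beta\bar\beta\ne0.$$

If $\lambda=0$, then $\varphi$ is a rational function with derivative $1/(\alpha+\beta t)$, which is impossible. So $\lambda\ne0$. With $z=e^{-\lambda t}$, the function $\mu(z)=e^{-\lambda\varphi}$ satisfies

$$\bar\alpha+\frac{\bar\beta}{\mu}=\frac z{\alpha z+\beta},\qquad \frac{\mu'}{\mu}=\frac1{\alpha z+\beta}.$$

The first identity makes $\mu$ a Möbius map. The second then gives $\alpha\neq0$, and shows that $z_0=-\beta/\alpha\ne0$ is the only finite zero or pole of $\mu$. By the first identity it is a zero. So (6) holds. By (10) and Lemma 4, $F$ is exceptional, a contradiction.

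### A.7 Case 2: $f$ is meromorphic on $\mathbb C$

Let $\Lambda$ be the group of $p\in\mathbb C$ for which $f(\cdot+p)/f$ is constant. It is the period group of the nonconstant function $f'/f$, so it is discrete. It is invariant under complex conjugation. It has no nonzero real element, because $f$ is positive and integrable on $\mathbb R$. Thus $G=\mathbb C/\Lambda$ is one of the following:

- the plane $\mathbb C$, with coordinate $z=t$;
- the punctured plane $\mathbb C^*$, with coordinate $z=e^{-\lambda t}$, where $\lambda$ is real and fixed up to sign;
- a torus.

Define the holomorphic map $\chi_{\mathbf b}=[f_1:\dots:f_m]$ from $G$ to $\mathbb P^{m-1}$. Differentiating (5) gives $\chi_{\bar{\mathbf b}}\circ\varphi=A\chi_{\mathbf b}$.

**Step 1: for almost every $\mathbf b$, the map $\chi_{\mathbf b}$ is injective outside a countable set.** Consider the open set of $(t,s,\mathbf b)\in\mathbb C^{m+2}$ where $t-s\notin\Lambda$ and all values $f(t+b_j)$, $f(s+b_j)$ are finite and nonzero. In it, take the analytic subset on which $f(t+b_j)/f(s+b_j)$ does not depend on $j$.

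The function $f(t+\cdot)/f(s+\cdot)$ is nonconstant. So the projection of this subset to $(t,s,b_1)$ has discrete fibres, and the subset has dimension at most $3$. Its projection to $\mathbf b$ therefore lies in a countable union of complex submanifolds of dimension at most $3$ [6, §3.8]. Since $m\ge4$, each of these lies locally in the zero set of a nonzero holomorphic function, and so meets $\mathbb R^m$ in a null set.

**Step 2: for almost every $\mathbf b\in U$, the map $\varphi$ is Möbius in the coordinate $z$.** Assume that Step 1 applies to both $\mathbf b$ and $\bar{\mathbf b}$. Take the irreducible component of

$$\{(s,s')\in G\times G:\ A\chi_{\mathbf b}(s)=\chi_{\bar{\mathbf b}}(s')\}$$

that contains the graph of $\varphi$, and let $T$ be its normalization. Both projections $T\to G$ are nonconstant, hence open. By Step 1, they are injective outside a countable set, so they are injective.

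The component is therefore the graph of a biholomorphism between open subsets of $G$, and this graph is closed in $G\times G$. Gluing two copies of $G$ along it gives a connected Hausdorff Riemann surface $S$. It comes with open embeddings $\iota,\bar\iota:G\to S$ satisfying $\bar\iota\circ\varphi=\iota$.

If $G$ were a torus, both embeddings would be onto. Then $\varphi$ would be an automorphism of the torus, and hence affine. So $G$ is $\mathbb C$ or $\mathbb C^*$.

The surface $S$ receives a nonconstant holomorphic map from $\mathbb C$. By uniformization, it is $\mathbb P^1$, $\mathbb C$, $\mathbb C^*$ or a torus. It is not a torus, since $\iota$ would pull back a nonzero square-integrable holomorphic $1$-form, and $G$ has none. Hence $S\subset\mathbb P^1$. Injective holomorphic maps from $\mathbb C$ or $\mathbb C^*$ to $\mathbb P^1$ are Möbius. So $\varphi$ is a real Möbius map $\mu$ in the coordinate $z$. Since $\varphi$ is not affine, $\mu(G)\ne G$.

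**Step 3: two alternatives.** Write $\omega=f(t)\,dt$, and let $\omega_j$ and $\bar\omega_i$ be its translates by $b_j$ and $\bar b_i$. Then

$$\mu^*\bar\omega_i=\sum_jA_{ij}\omega_j. \tag{11}$$

We claim that either $\omega$ is a rational form in $z$, or (6) holds.

If $G=\mathbb C$, the right side of (11) is meromorphic at the finite point $\mu^{-1}(\infty)$. So $\omega$ is meromorphic at $\infty$, and hence rational.

If $G=\mathbb C^*$, choose the sign of $\lambda$ so that $z_0=\mu^{-1}(0)$ lies in $\mathbb C^*$. We can write $\omega=z^ar(z)\,dz$, with $a\in\mathbb C$ and $r$ meromorphic on $\mathbb C^*$. Continue (11) to a punctured neighbourhood of $z_0$. Its right side is single-valued and meromorphic at $z_0$. Hence $\omega$ is single-valued and meromorphic at $0$. If $\mu^{-1}(\infty)$ is finite, the same argument makes $\omega$ meromorphic at $\infty$, and hence rational. Otherwise $\mu(z)=k(z-z_0)$, which is (6).

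**Step 4: the case where $\omega$ is not rational.** For one sign of $\lambda$, equation (6) holds on a set of $\mathbf b$ of positive measure. By analyticity, $e^{-\lambda\varphi}$ is affine in $e^{-\lambda t}$ throughout $U$. So $Y$ and all $\xi_i$ lie in $\operatorname{span}\{1,e_\lambda\}$. For a fixed $i$, equation (8) becomes

$$\sum_jP_{lj}f_j\in V,\qquad P_{lj}=(\xi_i+\Delta_{li})\,\mathbb I\{l=j\}-C_{li}A_{ij}Y.$$

Some $P_{lj}$ is nonzero. Otherwise the diagonal matrix with entries $\xi_i+\Delta_{li}$ would have rank one and trace $Y$. Then $Y$ would be a difference of two of these entries, and so constant.

Take such a pair $(l,j)$, vary $s=b_j$, and fix the other thresholds. Put $H=(f,e_\lambda f,F)$. We obtain

$$\alpha(s)\cdot H(t+s)\in E,$$

where $\alpha\not\equiv0$ is analytic with values in $\mathbb R^3$, and $E$ is a fixed finite-dimensional space of functions of $t$. Applying $\partial_s-\partial_t$ gives $\alpha^{(r)}(s)\cdot H(t+s)\in E+E'+E''$ for $r=0,1,2$.

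For $s$ outside a discrete set, $\alpha(s),\alpha'(s),\alpha''(s)$ span the same space as all the values of $\alpha$. So for a fixed $\alpha_0\ne0$, an interval of translates of $\alpha_0\cdot H$ lies in a finite-dimensional space. Hence $\alpha_0\cdot H$ is an exponential polynomial. By Lemma 4, $F$ is exceptional, a contradiction.

**Step 5: the case where $\omega$ is rational.** Since $f$ is integrable, all poles of $\omega$ lie in $G$. There is at least one, because $\mathbb P^1$ has no nonzero holomorphic $1$-form. Let $\Pi$ be the finite set of zeros and poles of $\omega$ in $G$, and write the group law of $G$ additively.

For almost every $\mathbf b$, the sets $\Pi-b_j$ are pairwise disjoint, and so are the sets $\Pi-\bar b_i$. By (11), every pole of $\omega_j$ is a pole of $\mu^*\bar\omega_i$ whenever $A_{ij}\ne0$. Different forms $\mu^*\bar\omega_i$ have no common pole. So each column of $A$ has exactly one nonzero entry, and by invertibility so does each row. Thus $\mu$ maps the zeros and poles of each $\omega_j$ on $\mathbb P^1$ onto those of some $\bar\omega_i$.

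Suppose that $\Pi$ contains two points $p\ne p'$. For each $j$, either one of $\mu(p-b_j)$ and $\mu(p'-b_j)$ lies outside $G$, or

$$\mu(p-b_j)-\mu(p'-b_j)\in\Pi-\Pi.$$

The map $s\mapsto\mu(p-s)-\mu(p'-s)$ is rational in the coordinate $z$. It is nonconstant, because it leaves $G$ at any $s\in G$ with $\mu(p-s)\notin G$. So for each $\mu$, only finitely many values of $b_j$ are possible.

These conditions are semialgebraic in $\mu$ and the coordinates $z(b_j)$. Real Möbius maps have three parameters. Hence $\mathbf b$ is confined to a set of dimension at most $3<m$ [4, §2.8], a contradiction.

Finally, suppose that $\Pi$ is a single point. It is a pole fixed by conjugation, and it does not correspond to a real $t$. So $G=\mathbb C^*$, and $\omega$ is a multiple of

$$z^k(z+a)^{-n}\,dz,\qquad a>0,\quad k\ge0,\quad n-k-2\ge0.$$

If $k=0$, integration shows that $F$ is exceptional. If $n-k-2=0$, the same holds after replacing $z$ by $1/z$. Otherwise the zeros of every $\omega_j$ and $\bar\omega_i$ are exactly $0$ and $\infty$. Then $\mu(G)=G$, again a contradiction.

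This proves the Proposition, and with Lemma 2 it proves Theorem 1. ∎

## B Proof of Theorem 2

Section A.2 applies to every $K\geq3$, so it suffices to show that $\varphi$ in (5) is affine. Call a finite linear combination of functions $e^{at}$, $a\in\mathbb R$, an *exponential sum*. Differentiating (5) gives

$$\varphi'e^{-(\varphi+\bar b_i)^2/2}=e^{-t^2/2}E_i(t),$$

where the $E_i$ are nonzero exponential sums. Hence $e^{(\bar b_1-\bar b_2)\varphi}$ is a constant multiple of $E_2/E_1$. It follows that $\varphi'$ extends meromorphically to $\mathbb C$.

The logarithmic derivative of the equation with $i=1$ is

$$\varphi''/\varphi'-(\varphi+\bar b_1)\varphi'=-t+E_1'/E_1.$$

So $\varphi$ is also meromorphic. It has no poles, since $e^{(\bar b_1-\bar b_2)\varphi}$ is meromorphic. Thus $E_2/E_1$ is an entire function of order at most one with no zeros. By Hadamard's theorem, $\varphi$ is affine. ∎

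## C Proof of Theorem 3

Put $z=e^{-g}$ and $\gamma_j=e^{b_j}$. Then (2) becomes

$$q(z)=N_1+\sum_j\frac{\gamma_j}{z+\gamma_j}(N_{j+1}-N_j).$$

After clearing denominators, the functions $1$ and $\gamma_j/(z+\gamma_j)$ form a basis of the polynomials of degree at most $m$. So $q$ parametrizes a rational normal curve in $\mathbb P^m$.

Distinct points of such a curve are in general position, and exactly one such curve passes through $m+3=K+2$ points in general position [10, Theorem 1.18]. Two equivalent models therefore have the same curve. Hence $q=\bar q\circ\mu$ for a real Möbius map $\mu$. The points of the curve at infinity are the directions $N_{j+1}-N_j$, reached at $z=-\gamma_j$. So $\mu$ maps $\{-\gamma_j\}$ onto $\{-\bar\gamma_j\}$.

**(a)** We have $q(\infty)=N_1$ and $q(0)=N_K$. So $\mu$ fixes $0$ and $\infty$, and $\mu(z)=kz$ with $k>0$. Then $\bar\gamma_j=k\gamma_j$, and comparing partial fractions gives $\bar N=N$.

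**(b)** The points $-\gamma_j$ cut the real projective line into arcs. An observed value $z>0$ is mapped into $[0,\infty]$. So $\mu$ maps the arc containing $[0,\infty]$ to the corresponding arc of the other model. It therefore preserves or reverses the order of the points $-\gamma_j$.

Suppose that it reverses the order. Then $\bar N_2-\bar N_1$ is parallel to $N_K-N_{K-1}$. Since $K\ge4$ and the diagonal entries exceed $1/2$, we have $\bar\rho_1<3/11$ and $\bar\rho_2<1/5$. Hence

$$|(\bar N_2-\bar N_1)_1|>\frac3{10},\qquad |(\bar N_2-\bar N_1)_K|=\Big|\frac{\bar\rho_2}{K-2}-\frac{\bar\rho_1}{K-1}\Big|<\frac1{10}.$$

By symmetry, $N_K-N_{K-1}$ satisfies the same bounds with its first and last entries exchanged. So the two vectors are not parallel.

The order is thus preserved, and $\bar N_{j+1}-\bar N_j=a_j(N_{j+1}-N_j)$ for some constants $a_j$. Write $N_i=\mathbf e_i+\rho_i\mathbf w_i$, where $\mathbf w_i=\sum_{l\ne i}(\mathbf e_l-\mathbf e_i)/|i-l|$. We claim that

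$$\mathbf e_{j+1}-\mathbf e_j,\quad \mathbf w_j,\quad \mathbf w_{j+1}\quad\text{are linearly independent.} \tag{12}$$

Indeed, there are two coordinates $l\notin\{j,j+1\}$. The first vector vanishes on both, and the ratio $|j-l|/|j+1-l|$ differs between them. Comparing coefficients now gives $a_j=1$, $\bar\rho_j=\rho_j$ and $\bar\rho_{j+1}=\rho_{j+1}$. ∎

## D Proof of Theorem 4

### D.1 Stability

We first bound $\|\bar N-N\|+\|\bar{\mathbf b}-\mathbf b\|$. If no constant works, there are candidates $(g^n,\mathbf b^n,N^n)$ with

$$d_n=\|N^n-N\|+\|\mathbf b^n-\mathbf b\|>0,\qquad \|q^n-q\|_{L^2}=o(d_n).$$

Pass to a subsequence along which $(\mathbf b^n,N^n)$ converges and $(q^n-q)/d_n\to0$ almost surely. Solving (2) for the cumulative probabilities gives, almost surely,

$$F(g^n+b^n_l)=c^n_l+\sum_jA^n_{lj}F(g+b_j)+o(d_n). \tag{13}$$

So $g^n$ converges almost surely in $[-\infty,\infty]$, and the limit model is equivalent to the true one. Identifiability and the normalization $b_1=0$ give $d_n\to0$.

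Along a further subsequence, $(N^n-N)/d_n\to\dot N$ and $(\mathbf b^n-\mathbf b)/d_n\to\dot{\mathbf b}$. Here $(\dot N,\dot{\mathbf b})\ne0$ and $\dot b_1=0$. Also $c^n/d_n\to\dot c$ and $(A^n-I)/d_n\to B$, where

$$\dot N_1=-\sum_l\dot c_l(N_{l+1}-N_l),\qquad \dot N_{j+1}-\dot N_j=-\sum_lB_{lj}(N_{l+1}-N_l). \tag{14}$$

Apply $F^{-1}$ to (13). For every $l$, the quotient $(g^n-g)/d_n$ converges almost surely to

$$\Big(\dot c_l+\sum_jB_{lj}F_j\Big)\Big/f_l-\dot b_l\qquad\text{evaluated at } t=g(\mathbf x).$$

The score is rich, so these $m$ analytic functions of $t$ coincide. Their common value $\xi$ solves (7), with $\delta_l=\dot b_l$ and $c_l=\dot c_l$. We show that $\xi$ is constant in each setting.

1. **Theorem 1(a).** This is Lemma 6. We include its shift-invariant null set in $Z$.
2. **Theorem 2.** Differentiating (7) shows that $\xi'-(\xi+\dot b_l)(t+b_l)$ is an exponential sum for each $l$. Subtracting two of these relations shows that $\xi$ is an exponential sum plus a multiple of $t$. Substituting back shows that $t\xi$ has the same form. This forces $\xi$ to be constant.
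3. **Theorem 3(b).** At $t=-b_j+\pi\sqrt{-1}$, the function $F_j$ has a simple pole and $f_j$ has a double pole. The other $F_l$ and $f_l$ are regular there. Equation $j$ of (7) makes $\xi$ regular at this point, so equation $l$ gives $B_{lj}=0$ for $l\ne j$. Each $\dot N_i$ is a multiple of $\mathbf w_i$. By (12) and (14), $B=0$ and $\dot N=0$. Hence $\dot c=0$ and $\xi$ is constant.

Lemma 1 now gives $\dot c=0$, $B=0$ and $\dot{\mathbf b}=0$. By (14), $\dot N=0$, a contradiction.

Finally, the clean posteriors are $qN^{-1}$ and $\bar q\bar N^{-1}$, and inverses are bounded on $\mathcal N$. Their $L^2$ distance is therefore $O(\|\bar q-q\|_{L^2}+\|\bar N-N\|)$. This proves part (a).

### D.2 Generalization

We use the following standard bound [13]. Suppose that a bounded class of excess losses $\ell$ satisfies $\mathbb E\ell^2\le\kappa\,\mathbb E\ell$, and has $L^2$ covering numbers at most $(a/\epsilon)^v$ under every probability measure. Then, with probability at least $1-\delta$, empirical risk minimization has excess risk $O((v\log n+\log(1/\delta))/n)$. The implied constant depends only on $a$, $\kappa$ and the bound on the losses.

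In (4), the excess loss is $\ell=\|\mathbf e_{\tilde y}-\bar q\|^2-\|\mathbf e_{\tilde y}-q\|^2$. It satisfies $\mathbb E\ell=\|\bar q-q\|_{L^2}^2$ and $\mathbb E\ell^2\le8\,\mathbb E\ell$. It is Lipschitz in the bounded quantities $\bar g(\mathbf x)$, $\bar{\mathbf b}$ and $\bar N$. By the covering bound for classes of finite pseudo-dimension [11], we may take $v=O(D+K^2)$. Hence

$$\|\hat q-q\|^2_{L^2}\le C\,\frac{D\log n+\log(1/\delta)}n.$$

The absolute error is the sum of the $m$ binary errors for the events $\{y>j\}$. The plug-in inequality for each of them gives

$$R_{MAE}(\hat y)-R^*_{MAE}\le2\sum_j\mathbb E\,|F(\hat g+\hat b_j)-F(g+b_j)|.$$

Part (b) now follows from part (a). ∎
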